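# How Much Patience Does a Federation Need? A Sharp Threshold for Cooperation in Repeated Cross-Silo Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Ma and Chen model cross-silo federated learning (FL) as a repeated game and show that patient clients can be induced to train on more data. We ask how much patience is necessary, allowing every pure-strategy subgame perfect Nash equilibrium (SPNE). For $N$ clients with smoothly distributed valuations, we find a sharp threshold $\delta_c\sim C/(N\ln N)$ for the discount factor $\delta$, with $C$ explicit. Below it, no SPNE moves the training data by more than $N^{o(1)}$ local data sets, or $O(1)$ for evenly spaced valuations. Above it, while $\delta N\to0$, the largest gain is asymptotic to an explicit constant times $(\delta_c/\delta)N^{1-\delta_c/\delta}\ln N$ data sets. Personalized quotas with a one-slot punishment attain this gain, whereas Nash reversion has twice the threshold. We also determine the limiting range of equilibrium data when $\delta N$ has a positive limit, outside a countable set, and when $\delta N\to\infty$. These results rest on a scalar equation that controls all SPNEs of a finite federation. In the 100-client benchmark of Zhang et al., our equilibrium adds over 81% more data at $\delta=0.04$, while their scheme requires $\delta>1/2$ to add any.

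## 1 Introduction

### 1.1 Background and Motivations

Organizations that train a model together all benefit from its accuracy, but each pays for its own computation. Zhang, Ma and Chen [1] show that the one-shot equilibrium sorts clients by their ratio of valuation to computation cost. Clients above a cutoff use all their data, and clients below it free ride. In the repeated game, [1] asks most free riders for a common amount of data, and enforces the request by threatening a permanent return to the one-shot equilibrium. The default discount factor in their experiments is $0.8$.

The effective discount factor of a real consortium can be far smaller. It may be unlikely to reconvene, or contributions may seldom be verified. The failure of one scheme at a small discount factor says little about the others, since an SPNE can vary over time and treat every client differently.

**Key Question 1:** *At what discount factor does repetition begin to change the amount of training data, when all equilibria are allowed?*

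The cutoff structure suggests that the answer is unusually small. A free rider just below the cutoff is almost willing to train, and a contributor just above it is almost willing to stop. Weak incentives can move both. The free rider's data then rewards every client, and the contributor's withdrawal punishes every client, which strengthens the incentives again.

**Key Question 2:** *How much data can this feedback produce, and how much is lost by using Nash reversion?*

### 1.2 Contributions

- *A Gap Equation for Finite Federations:* We bound all SPNEs by one scalar inequality, and construct an SPNE from any solution of a nearly identical inequality (Theorems 1 and 2). No distributional assumption is needed.
- *A Sharp Threshold:* We locate the onset of cooperation at $\delta_c\sim C/(N\ln N)$ and find the gain above it, including the leading constant. Nash reversion doubles the threshold, even with personalized and time-varying contributions (Theorem 3).
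- *Larger Discount Factors:* We find the asymptotically largest and smallest equilibrium amounts of data when $\delta$ is of order $1/N$ or larger (Theorem 4).
- *Rare Verification:* Every result carries over to patient clients whose contributions are only occasionally verified (Proposition 1).

### 1.3 Related Work

**Incentives in FL:** Tang and Wong [2] and Karimireddy et al. [3] design mechanisms against free riding. Long-term participation has been studied through zero-determinant strategies [4], an iterated prisoner's dilemma [5], and myopic dynamics [6]. The closest work is [1], whose model we use. It optimizes within a one-parameter family of stationary Nash-reversion equilibria.

**Punishments in Repeated Games:** Nash reversion is due to Friedman [7]. Bounding equilibria by their worst continuation values, and using a one-period punishment that restarts if disobeyed, are ideas of Abreu [8], [9]. His two-equation characterization in [8] concerns symmetric equilibria of symmetric games. Our clients are asymmetric, and we show that one common punishment is nevertheless asymptotically optimal.

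**Repeated Public Goods:** Pecorino [10] studies how group size affects trigger strategies. Haag and Lagunoff [11] characterize maximal stationary cooperation under heterogeneous discount factors. Wolitzky [12] describes maximal cooperation by a largest fixed point, in a setting where grim trigger is optimal. Hauser et al. [13] study unequal endowments and productivities, and Sugaya and Wolitzky [14] study large groups under imperfect monitoring. Our gap equation belongs to the fixed-point tradition of [8], [11], [12]. We name it after the gap equation of superconductivity [15], where a logarithmic divergence at a cutoff likewise produces an exponentially small solution.

The scale $\delta\asymp1/N$ is familiar from linear public goods games with a fixed per-capita return. We know of no earlier result giving the logarithmically smaller threshold, the law of the gain above it, or the factor-two loss from Nash reversion.

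Section 2 gives the model. Sections 3 and 4 treat finite and large federations, Section 5 gives a numerical example, and Section 6 concludes. Proofs are in the appendices.

## 2 System Model

### 2.1 Stage Game

Each of $N$ clients holds $D$ samples. Client $n$ trains on a fraction $x_n\in[0,1]$ of them, and $X=\sum_nx_n$ is the *total*, measured in local data sets. Up to additive constants, its cost in [1] is $\rho_n/\sqrt{GDX}+E_nDx_n$. Here $\rho_n>0$ is its valuation, $E_n>0$ is its computation cost per sample, and $G$ is the number of training iterations. Multiplying by $\sqrt{GD}/\rho_n$ gives the equivalent cost

$$c_n(\boldsymbol x)=f(X)+e_nx_n,\qquad f(X)=X^{-1/2},\qquad e_n=\frac{E_n\sqrt G\,D^{3/2}}{\rho_n},$$

with $f(0)=\infty$. Let $g(X)=-f'(X)=\frac12X^{-3/2}$, and define $h_n$ by $g(h_n)=e_n$.

The stage game has a Nash equilibrium (NE) $\boldsymbol x^*$ [1, Theorem 1]. We fix one and write $X^*$ for its total. The first-order conditions give $x_n^*=1$ if $h_n>X^*$ and $x_n^*=0$ if $h_n<X^*$. Hence

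$$\#\{n:h_n>X^*\}\le X^*\le\#\{n:h_n\ge X^*\}.\tag{1}$$

We assume $K=\lfloor X^*\rfloor\ge2$.

### 2.2 Repeated Game

The game is played in slots $t=0,1,\dots$, with past choices observed. Client $n$ minimizes $V_n=(1-\delta)\sum_t\delta^tc_n(\boldsymbol x^t)$, where $0<\delta<1$. As in [1], strategies are pure and parameters are commonly known.

**Definition 1.** *$X_{\max}$ and $X_{\min}$ are the supremum and infimum of the totals prescribed by any SPNE after any history. A Nash-reversion equilibrium is an SPNE that follows an arbitrary path and plays $\boldsymbol x^*$ forever after any departure from it. $X_{\rm rev}$ is the supremum of the totals in such equilibria.*

Thus $X_{\min}\le X^*\le X_{\rm rev}\le X_{\max}$, and $X_{\rm rev}$ bounds every equilibrium constructed in [1]. Continuations of SPNEs are SPNEs, so it suffices to consider first slots. Our lower bounds on $X_{\max}$ and $X_{\rm rev}$ use constant paths. The asymptotic results therefore also hold for the maximal discounted or long-run average total.

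## 3 Finite Federation Analysis

### 3.1 Personalized Quotas

Suppose that future play can deter any deviation that saves at most $r>0$ in the current slot. At total $X$, the marginal net cost of training for client $n$ is $e_n-g(X)$. This suggests the upper and lower quotas

$$\overline x_n(X,r)=\frac{r}{\max\{r,\,e_n-g(X)\}},\qquad \underline x_n(X,r)=1-\frac{r}{\max\{r,\,g(X)-e_n\}}.$$

Their sums $\overline S(X,r)$ and $\underline S(X,r)$ are continuous and nonincreasing in $X$, and tend to $N$ as $X\downarrow0$. So there are unique $U(r),L(r)\in(0,N]$ with

$$U(r)=\overline S(U(r),r),\qquad L(r)=\underline S(L(r),r).$$

The function $U$ is nondecreasing and $L$ is nonincreasing. Since $\underline x_n(X^*,r)\le x_n^*\le\overline x_n(X^*,r)$, we have $L(r)\le X^*\le U(r)$. Write $\overline{\boldsymbol x}$ and $\underline{\boldsymbol x}$ for the quota profiles at $U(r)$ and $L(r)$.

Switching between these profiles changes every client's accuracy loss by $f(L)-f(U)$. This leads to the *gap equation* $r=\delta[f(L(r))-f(U(r))]$, which the next two subsections make precise.

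### 3.2 A Bound on All Equilibria

The loss is unbounded near $X=0$, so we first limit how severe a credible punishment can be.

**Lemma 1.** *Let $\eta=1/(2K(1-\delta))$. If $\eta<1-\delta$, then*

$$\frac1{X_{\min}}\le\frac1{(1-\delta-\eta)^2}-1+\frac1K.$$

*Proof.* See Appendix A.

**Theorem 1.** *(a) Suppose $X_{\min}>1$, and let $r=\frac{\delta}{1-\delta}[f(X_{\min}-1)-f(X_{\max})]$. Then $L(r)-1\le X_{\min}\le X_{\max}\le U(r)+1$. In particular, if $L(r)>2$,*

$$r\le\frac{\delta}{1-\delta}\big[f(L(r)-2)-f(U(r)+1)\big].\tag{2}$$

*(b) Let $r=\frac{\delta}{1-\delta}[f(X^*-1)-f(X_{\rm rev})]$. Then $X_{\rm rev}\le U(r)+1$, and so*

$$r\le\frac{\delta}{1-\delta}\big[f(X^*-1)-f(U(r)+1)\big].\tag{3}$$

*Proof.* See Appendix B.

### 3.3 A Matching Equilibrium

A *two-state strategy* consists of a normal profile and a penalty profile. If the current total equals the prescribed total, the next slot uses the normal profile. Otherwise it uses the penalty profile.

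**Theorem 2.** *(a) Suppose that $r>0$ satisfies*

$$r\le\frac{\delta}{1+\delta}\big[f(L(r))-f(U(r)-1)\big].\tag{4}$$

*Then the two-state strategy with normal profile $\overline{\boldsymbol x}$ and penalty profile $\underline{\boldsymbol x}$ is an SPNE from either state. Hence $X_{\min}\le L(r)$ and $X_{\max}\ge U(r)$.*

*(b) If (4) holds with $X^*$ in place of $L(r)$, then Nash reversion sustains $\overline{\boldsymbol x}$, and $X_{\rm rev}\ge U(r)$.*

*Proof.* See Appendix C.

Conditions (2) and (4) differ only by a factor $(1+\delta)/(1-\delta)$ and shifts of two data sets. At small $\delta$, little can therefore be gained from elaborate histories or punishments aimed at a particular client. The two-state strategy needs only the total to be published.

### 3.4 Rare Verification

Suppose that after each slot, independently with probability $\pi>0$, the server verifies and publishes the contributions. Otherwise clients learn nothing about one another's choices. We then consider pure perfect public equilibria, in which strategies depend on the published history. The usual tradeoff between detection and patience holds exactly for our results.

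**Proposition 1.** *In this model, Lemma 1 and Theorems 1–4 hold with $\delta$ replaced by $\hat\delta=\pi\delta/(1-\delta+\pi\delta)$.*

*Proof.* See Appendix D.

A threshold for $\delta$ thus gives a threshold for the verification frequency.

## 4 Large Federation Analysis

### 4.1 Distribution of Valuations

We let $N\to\infty$ while contributors and free riders each remain a positive fraction of the clients. This happens when a fixed amount of data $ND$ is divided among more clients whose valuations follow a fixed distribution.

**Assumption 1.** *There are an atomless probability measure $\mu$ on $(0,\infty)$ and numbers $1\le d=N^{o(1)}$ such that, for every interval $I$,*

$$\big|\#\{n:h_n/N\in I\}-N\mu(I)\big|\le d\big(1+\sqrt{N\mu(I)}\big).\tag{5}$$

*Near the point $\kappa$ defined by $\mu((\kappa,\infty))=\kappa$, the measure $\mu$ has a positive Lipschitz density $\phi(\cdot)$.*

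Evenly spaced quantiles satisfy (5) with $d=1$. Independent draws satisfy it almost surely with $d=O(\ln N)$, by Bernstein's inequality and a union bound over intervals with endpoints at the $j/N$-quantiles. Assumption 1 is in force throughout this section. By (1) and (5), $X^*=\kappa N+O(d\sqrt N)$.

Put $\phi=\phi(\kappa)$ and $\theta=\phi/(1+\phi)$. The leading constants below also involve

$$m_t^+(v)=\mu\{q<t:g(q)-g(t)\le f''(t)v\},\qquad m_t^-(v)=\mu\{q>t:g(t)-g(q)\le f''(t)v\},$$

$$a_\pm=\lim_{\omega\downarrow0}\Big[\frac1\phi\int_\omega^\infty\frac{m_\kappa^\pm(v)}{v^2}\,dv-\ln\frac1\omega\Big].$$

Appendix E shows that these limits exist.

**Lemma 2.** *Let $r=f''(X^*)w$ and $\Lambda=\ln(N/w)$, where $w=o(N)$ and $w\Lambda/d^2\to\infty$. Then $\Lambda\le(1+o(1))\ln N$, and*

$$U(r)-X^*=\theta w\big[\Lambda+a_++o(1)+O(d\sqrt{\Lambda/w})\big].$$

*The same expansion holds for $X^*-L(r)$ with $a_-$ in place of $a_+$.*

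*Proof.* See Appendix E.

Informally, the client $j$ places below the cutoff has quota about $\min\{1,\phi w/j\}$. The harmonic sum of these quotas is about $\phi w\Lambda$. The added data also moves the cutoff, which divides the net gain by $1+\phi$.

### 4.2 The Threshold

Define

$$\lambda=\frac43\theta X^*\delta,\qquad \delta_c=\frac{3}{4\theta X^*\ln N},$$

so that $\lambda\ln N=\delta/\delta_c$ and $Ne^{-1/\lambda}=N^{1-\delta_c/\delta}$.

**Theorem 3.** *Suppose $\delta N\to0$.*

*(a) If $\limsup\delta/\delta_c<1$, then $X_{\max}-X_{\min}=O(d^2)$.*

*(b) If $\liminf\delta/\delta_c>1$, then*

$$X_{\max}-X^*\ \sim\ X^*-X_{\min}\ \sim\ \theta\,e^{(a_++a_-)/2}\,\frac N\lambda\,e^{-1/\lambda}.$$

*The maximal gain is attained asymptotically by a two-state SPNE that every client strictly prefers to the stage NE.*

*(c) If $\limsup\delta/\delta_c<2$, then $X_{\rm rev}-X^*=O(d^2)$. If $\liminf\delta/\delta_c>2$, then*

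$$X_{\rm rev}-X^*\ \sim\ 2\theta\,e^{a_+}\,\frac N\lambda\,e^{-2/\lambda}.$$

*Proof.* See Appendix F.

The threshold depends on the valuations only through the location of the cutoff and the density there. At $\delta=\frac32\delta_c$, the best SPNE adds on the order of $N^{1/3}\ln N$ data sets, while Nash reversion adds $O(d^2)$.

The factor two has a simple source. Nash reversion takes away only the data added by clients below the cutoff. The optimal punishment also makes clients above the cutoff withhold an asymptotically equal amount.

**Corollary 1.** *Take $\rho_n\propto n/N$ and $E_n=E$, as in the experiments of [1], and hold $ND$ fixed. Then $d=1$ and*

$$\delta_c\sim\Big(\frac{3}{4\kappa}+\frac1{2(1-\kappa)}\Big)\frac1{N\ln N},$$

$$\theta=\frac{3(1-\kappa)}{3-\kappa},\qquad a_+=\ln\frac{2\kappa}3,\qquad a_-=a_++\ln\frac{\kappa}{1-\kappa}+\frac1{1-\kappa}.$$

*Proof.* See Appendix F.

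### 4.3 Larger Discount Factors

For $s>0$, let $u(s)$ and $\ell(s)$ be the unique solutions of

$$u=\int\frac{s\,d\mu(q)}{\max\{s,g(q)-g(u)\}},\qquad \ell=1-\int\frac{s\,d\mu(q)}{\max\{s,g(\ell)-g(q)\}}.$$

**Theorem 4.** *(a) For each $c>0$, the equation $s=c[f(\ell(s))-f(u(s))]$ has a largest positive root $s_c$. For all but countably many $c$, if $\delta N\to c$, then*

$$X_{\max}/N\to u(s_c)>\kappa,\qquad X_{\min}/N\to\ell(s_c)<\kappa.$$

*(b) If $\delta N\to\infty$ and $\limsup\delta<1$, then*

$$X_{\max}\sim N,\qquad X_{\min}\sim\frac{(1-\delta)^2}{\delta(2-\delta)}.$$

*Proof.* See Appendix G.

Once $\delta\gg1/N$, almost all data can be brought into training. The smallest amount that an equilibrium can prescribe in a slot then depends asymptotically on $\delta$ alone.

## 5 Numerical Example

The default instance of [1] has $N=100$, $D=10^4$, $G=50$, $E_n=0.985\times10^{-8}$ and $\rho_n=n$. Thus $e_n=e_1/n$ with $e_1\approx0.06965$, and $X^*=h_{50}\approx50.51$.

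**The scheme of [1].** Clients $2,\dots,49$ each supply a common amount $x>0$, so the total is $X=X^*+48x$. Client 2 complies only if

$$e_2x\le(1-\delta)[f(X-x)-f(X)]+\delta[f(X^*)-f(X)]\le(1+47\delta)\,g(X^*)\,x.$$

Since $e_2=25g(X^*)$, this requires $\delta\ge24/47$.

**The two-state strategy.** Take $\delta=0.04$ and $r=0.004$. Then

$$U(r)\ge\sum_n\min\{1,r/e_n\}=83+153r/e_1>91.78.$$

Also, $\underline x_n(20,r)$ is zero for $n\le43$ and below $0.285$ for the other 57 clients, so $L(r)\le20$. The right side of (4) is therefore at least $[f(20)-f(90)]/26>0.0045>r$.

Theorem 2 gives an SPNE with over 81% more data than the stage NE. This is comparable to the gains of up to 82.3% that [1] reports at $\delta=0.8$. By Proposition 1, clients with $\delta=0.8$ sustain our outcome when the server verifies one slot in 96 on average.

## 6 Conclusion

Nearly indifferent clients on both sides of the free-riding cutoff allow a large federation to cooperate at a discount factor of order $1/(N\ln N)$. We found the sharp threshold over all pure SPNEs and the gain above it, and showed that Nash reversion needs twice the patience. Below the threshold, we bound the range of equilibrium totals but do not claim that the SPNE is unique. The window $\delta/\delta_c\to1$, mixed strategies and privately known valuations remain open.

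## References

[1] N. Zhang, Q. Ma, and X. Chen, "Enabling long-term cooperation in cross-silo federated learning: A repeated game perspective," *IEEE Trans. Mobile Computing*, 2023. arXiv:2106.11814.

[2] M. Tang and V. W. S. Wong, "An incentive mechanism for cross-silo federated learning: A public goods perspective," *IEEE INFOCOM*, 2021.

[3] S. P. Karimireddy, W. Guo, and M. I. Jordan, "Mechanisms that incentivize data sharing in federated learning," arXiv:2207.04557.

[4] J. Chen, Q. Hu, and H. Jiang, "Social welfare maximization in cross-silo federated learning," arXiv:2202.09044.

[5] X. Bi, A. Gupta, and M. Yang, "Understanding partnership formation and repeated contributions in federated learning: An analytical investigation," *Management Science*, 2024.

[6] L. Yi, X. Niu, and E. Wei, "Incentive analysis for agent participation in federated learning," arXiv:2503.09039.

[7] J. W. Friedman, "A non-cooperative equilibrium for supergames," *Review of Economic Studies*, vol. 38, 1971.

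[8] D. Abreu, "Extremal equilibria of oligopolistic supergames," *Journal of Economic Theory*, vol. 39, 1986.

[9] D. Abreu, "On the theory of infinitely repeated games with discounting," *Econometrica*, vol. 56, 1988.

[10] P. Pecorino, "The effect of group size on public good provision in a repeated game setting," *Journal of Public Economics*, vol. 72, 1999.

[11] M. Haag and R. Lagunoff, "On the size and structure of group cooperation," *Journal of Economic Theory*, vol. 135, 2007.

[12] A. Wolitzky, "Cooperation with network monitoring," *Review of Economic Studies*, vol. 80, 2013.

[13] O. P. Hauser, C. Hilbe, K. Chatterjee, and M. A. Nowak, "Social dilemmas among unequals," *Nature*, vol. 572, 2019.

[14] T. Sugaya and A. Wolitzky, "Repeated games with many players," working paper, 2023.

[15] J. Bardeen, L. N. Cooper, and J. R. Schrieffer, "Theory of superconductivity," *Physical Review*, vol. 108, 1957.

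## Appendix A: Proof of Lemma 1

For an SPNE, let $\Phi=(1-\delta)\sum_t\delta^tf(X^t)$ along its path, so that $\Phi\le V_n\le\Phi+e_n$. Always choosing $x_n=1$ costs at most $1+e_n$, so the supremum $\overline\Phi$ of $\Phi$ over all SPNEs is finite. Keeping only the first term of $\Phi$ gives $(1-\delta)f(X_{\min})\le\overline\Phi$.

Let $f_1=f\big((1-1/K)X_{\min}+1\big)$, and take an SPNE with first profile $\boldsymbol x$. By (1), at least $K$ clients have $e_j\le g(X^*)$. One of them has $x_j\le X/K$. It can choose $1$ now and follow the equilibrium afterwards, so

$$\Phi\le V_j\le(1-\delta)(f_1+e_j)+\delta(\overline\Phi+e_j)\le(1-\delta)f_1+\delta\overline\Phi+g(X^*).$$

Taking the supremum gives

$$(1-\delta)f(X_{\min})\le\overline\Phi\le f_1+\frac{g(X^*)}{1-\delta}.\tag{6}$$

Since $X_{\min}\le X^*$, we have $g(X^*)/f(X_{\min})\le1/(2K)$. Dividing (6) by $f(X_{\min})$ yields $1-\delta-\eta\le(1-1/K+1/X_{\min})^{-1/2}$, which is the claim. ∎

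## Appendix B: Proof of Theorem 1

(a) Every SPNE cost satisfies $f(X_{\max})\le V_n\le f(X_{\min}-1)$. For the upper bound, client $n$ can always choose $0$, and after every history the others supply at least $X_{\min}-1$.

Take an SPNE with first profile $\boldsymbol x$. Let $V_n'$ and $V_n''$ be the continuation costs after compliance and after a deviation to $z$. Then

$$(1-\delta)\big[c_n(\boldsymbol x)-c_n(z,\boldsymbol x_{-n})\big]\le\delta(V_n''-V_n').\tag{7}$$

So no deviation saves more than $r$ in the current slot. Since $g$ is decreasing, the choices $z=0$ and $z=1$ give

$$x_n\big(e_n-g(X-1)\big)\le r,\qquad(1-x_n)\big(g(X+1)-e_n\big)\le r.$$

Thus $\underline x_n(X+1,r)\le x_n\le\overline x_n(X-1,r)$. Summing over $n$ gives $X-1<\overline S(X-1,r)$ and $X+1>\underline S(X+1,r)$. By monotonicity, $L(r)-1<X<U(r)+1$. Taking the infimum and supremum proves the bounds, and substituting them into the definition of $r$ proves (2).

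(b) In a Nash-reversion equilibrium, $V_n'\ge f(X_{\rm rev})$ and $V_n''=c_n(\boldsymbol x^*)\le c_n(0,\boldsymbol x^*_{-n})\le f(X^*-1)$. If $X>1$, the argument with $z=0$ gives $X<U(r)+1$. If $X\le1$, this bound is trivial. ∎

## Appendix C: Proof of Theorem 2

We use the one-stage deviation principle. It applies because stage costs are nonnegative and our strategies have bounded continuation costs. Indeed, one can iterate the one-stage inequality along any deviation and let the horizon grow.

**Lemma 3.** *Let $\boldsymbol y$ and $\boldsymbol z$ have positive totals. Suppose that at both profiles, no client $n$ can save more than $\delta[c_n(\boldsymbol z)-c_n(\boldsymbol y)]$ in one slot. Then the two-state strategy with normal profile $\boldsymbol y$ and penalty profile $\boldsymbol z$ is an SPNE from either state.*

*Proof.* The costs from the two states are $c_n(\boldsymbol y)$ and $(1-\delta)c_n(\boldsymbol z)+\delta c_n(\boldsymbol y)$. A unilateral deviation changes the total, so it raises the continuation cost by $(1-\delta)[c_n(\boldsymbol z)-c_n(\boldsymbol y)]$. The hypothesis is then exactly (7). ∎

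By convexity, moving from $x_n$ to $z$ at total $X$ saves at most $(x_n-z)(e_n-g(X))$. We claim that this is at most $r$ at both quota profiles.

- At $\overline{\boldsymbol x}$, a client with $e_n\le g(U)$ supplies $1$ and saves nothing. Any other client saves at most $\overline x_n(e_n-g(U))\le r$.
- At $\underline{\boldsymbol x}$, a client with $e_n\ge g(L)$ supplies $0$ and saves nothing. Any other client saves at most $(1-\underline x_n)(g(L)-e_n)\le r$.

Next, $e_n\overline x_n\le g(U)+r$, so

$$c_n(\overline{\boldsymbol x})\le f(U)+g(U)+r\le f(U-1)+r.\tag{8}$$

In case (a), (4) gives $c_n(\underline{\boldsymbol x})-c_n(\overline{\boldsymbol x})\ge f(L)-f(U-1)-r\ge r/\delta$, and Lemma 3 applies. In case (b), the same calculation gives $c_n(\boldsymbol x^*)-c_n(\overline{\boldsymbol x})\ge r/\delta$, which implies (7) under Nash reversion. ∎

## Appendix D: Proof of Proposition 1

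The continuation after an unverified slot does not depend on the choices in that slot. The incentive constraint is therefore (7) with $\delta\pi$ on the right, where $V_n'$ and $V_n''$ follow a verified slot. This is equivalent to (7) with $\hat\delta$ on both sides. The bounds on continuation costs are unchanged, so Theorem 1 follows.

Let the strategies of Appendix C change state only after verified slots. The penalty state then costs $(1-\hat\delta)c_n(\boldsymbol z)+\hat\delta c_n(\boldsymbol y)$. Lemma 3 and Theorem 2 follow as before.

For Lemma 1, let $\Phi$ now denote expected discounted loss, and let $\Phi'$ be its continuation value after verified compliance. The incentive constraint of the client $j$ in Appendix A gives

$$(1-\hat\delta)f(X)+\hat\delta\Phi'\le M:=(1-\hat\delta)f_1+\hat\delta\,\overline\Phi+g(X^*).$$

Now $\Phi$ is a convex combination of the left side, with weight $1-\delta+\pi\delta$, and a continuation loss that is at most $\overline\Phi$. Taking suprema gives $\overline\Phi\le M$. Hence $(1-\hat\delta)f(X_{\min})\le M\le f_1+g(X^*)/(1-\hat\delta)$, which replaces (6). Theorems 3 and 4 use the repeated game only through these results. ∎

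## Appendix E: Proof of Lemma 2

We have $\Lambda\to\infty$, and eventually $w\Lambda\ge1$. Thus $e^\Lambda=N/w\le N\Lambda$, which gives $\Lambda\le(1+o(1))\ln N$.

**Step 1: the continuum integral.** Uniformly for $t$ near $\kappa$, the Lipschitz density gives $m_t^\pm(v)=\phi(t)v+O(v^2)$ for $v\le1$. Since $m_t^\pm\le1$, also $m_t^\pm(v)=O(v)$ for all $v>0$. Therefore

$$A^\pm(t)=\int_0^\infty\big(m_t^\pm(v)-\phi(t)v\mathbf 1_{v\le1}\big)v^{-2}\,dv$$

is finite. It is continuous in $t$ by dominated convergence, because $\mu$ is atomless. For $0<\omega\le1$,

$$\int_0^1m_t^\pm(\omega/\tau)\,d\tau=\omega\int_\omega^\infty\frac{m_t^\pm(v)}{v^2}\,dv=\omega\Big[\phi(t)\ln\frac1\omega+A^\pm(t)+O(\omega)\Big].\tag{9}$$

In particular, $a_\pm=A^\pm(\kappa)/\phi$.

**Step 2: the quotas.** Let $X=X^*\pm\xi$ with $0\le\xi\le w\Lambda$. All estimates below are uniform in $\xi$. Put $t=X/N$ and $\omega=r/(Nf''(X))$. Because $\Lambda^2w/N\to0$ and $X^*/N-\kappa=O(d/\sqrt N)$,

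$$t=\kappa+o(1/\Lambda),\qquad\omega=\frac wN\big(1+o(1/\Lambda)\big).\tag{10}$$

Write $\overline S(X,r)=\#\{h_n\ge X\}+R^+$ and $\underline S(X,r)=\#\{h_n>X\}-R^-$. Here $R^+$ and $R^-$ are the sums of $\min\{1,r/|g(h_n)-g(X)|\}$ over $h_n<X$ and $h_n>X$, respectively.

Use the identity $\min\{1,r/z\}=\int_0^1\mathbf 1_{z\le r/\tau}\,d\tau$. By homogeneity of $g$ and $f''$, it expresses $R^\pm$ as the integral over $\tau$ of the number of points $h_n/N$ in an interval of measure $m_t^\pm(\omega/\tau)=O(w/(N\tau))$. By (5), replacing each count by $N$ times the measure causes a total error of $O(d(1+\sqrt w))$. So (9) and (10) give

$$R^\pm=\phi w(\Lambda+a_\pm)+\mathcal E,$$

where $\mathcal E$ denotes any term of size $o(w)+O(d\sqrt{w\Lambda})$.

**Step 3: the cutoff.** By (5), at most $d$ clients share a value of $h_n$. Both counts in (1) are therefore $X^*+O(d)$. By (5) and (10), the number of $h_n$ between $X^*$ and $X$ is $\phi\xi+\mathcal E$. Hence

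$$\overline S(X^*+\xi,r)-(X^*+\xi)=\phi w(\Lambda+a_+)-(1+\phi)\xi+\mathcal E,$$

$$(X^*-\xi)-\underline S(X^*-\xi,r)=\phi w(\Lambda+a_-)-(1+\phi)\xi+\mathcal E.$$

Both left sides are nonnegative at $\xi=0$. Since $\mathcal E=o(w\Lambda)$, both are eventually negative at $\xi=w\Lambda$. Their roots $U(r)-X^*$ and $X^*-L(r)$ thus lie in $[0,w\Lambda]$. Solving for $\xi$ proves the lemma. ∎

## Appendix F: Proofs of Theorem 3 and Corollary 1

We treat two cases together:

- For general SPNEs, set $\lambda'=\lambda$, $a=(a_++a_-)/2$ and $\Delta=X_{\max}-X_{\min}$.
- For Nash reversion, set $\lambda'=\lambda/2$, $a=a_+$ and $\Delta=X_{\rm rev}-X^*$.

Write $r(w)=f''(X^*)w$.

**Step 1: the gap inequalities.** Let $w$ satisfy the hypotheses of Lemma 2. Between $L-2$ and $U+1$, we have $g=g(X^*)(1+o(1/\Lambda))$. Also $\delta/(1\pm\delta)=\delta(1+o(1/\Lambda))$ and $g(X^*)/f''(X^*)=2X^*/3$. By Lemma 2, the right side of the relevant inequality in either Theorem 1 or Theorem 2, divided by $r(w)$, equals

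$$\lambda'\big[\Lambda+a+o(1)+O(d\sqrt{\Lambda/w})\big].\tag{11}$$

The bounded shifts in the arguments of $f$ add $O(1/w)$ inside the bracket. The last error term absorbs this, and is itself $o(\Lambda)$.

**Step 2: an a priori bound.** Lemma 1 gives $X_{\min}=\Omega(N)$ whenever $\delta=O(1/N)$. In both cases, the number $r$ defined in Theorem 1 is therefore $O(\delta N^{-1/2})$. Write it as $r(w_1)$. Then $w_1=O(\delta N^2)=o(N)$, and

$$\Delta\le U(r(w_1))-L(r(w_1))+2.\tag{12}$$

**Step 3: below the threshold.** Suppose $\limsup\lambda'\ln N<1$, but $\Delta/d^2\to\infty$ along a subsequence. The function $w\ln(N/w)$ increases on $(0,N/e)$. Choose $w_2$ in this interval with $w_2\ln(N/w_2)=d\sqrt\Delta$, which is possible since $d\sqrt\Delta\le d\sqrt N=o(N)$.

Lemma 2 applies to $w_2$ and gives $U(r(w_2))-L(r(w_2))+2=O(d\sqrt\Delta)=o(\Delta)$. By (12) and monotonicity, eventually $w_1>w_2$. So Lemma 2 also applies to $w_1$, and in particular $L(r(w_1))>2$. Theorem 1 and (11) now give

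$$1\le(1+o(1))\lambda'\ln(N/w_1)\le(1+o(1))\lambda'\ln N,$$

a contradiction. This proves (a) and the first half of (c).

**Step 4: above the threshold.** Suppose $\liminf\lambda'\ln N>1$, and put $w_0=Ne^{a-1/\lambda'}$. Then $w_0=o(N)$, and eventually $w_0\ge N^\gamma$ for some $\gamma>0$. Fix $\varepsilon>0$. Whenever $e^{-\varepsilon}w_0\le w=o(N)$, expression (11) becomes

$$1+\lambda'\big[\ln(w_0/w)+o(1)\big].$$

At $w=e^{-\varepsilon}w_0$ this eventually exceeds $1$, so Theorem 2 applies. If $w_1\ge e^\varepsilon w_0$ along a subsequence, it is eventually below $1$ at $w_1$, contradicting Theorem 1. So eventually $w_1<e^\varepsilon w_0$.

At $w=e^{\pm\varepsilon}w_0$, Lemma 2 shows that both $U-X^*$ and $X^*-L$ are asymptotic to $e^{\pm\varepsilon}\theta w_0/\lambda'$. Theorems 1 and 2 trap the required quantities between these values, up to an additive $1$. Letting $\varepsilon\downarrow0$ proves the formulas in (b) and (c).

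For the equilibrium just constructed, $f(X^*)-f(U-1)\sim g(X^*)\theta w\Lambda$, whereas $r=O(g(X^*)w/N)$. By (8), for large $N$ every client has $c_n(\overline{\boldsymbol x})<f(X^*)\le c_n(\boldsymbol x^*)$. ∎

**Proof of Corollary 1.** Here $h_n/N=H(n/N)^{2/3}$ for a constant $H$. So $\mu((0,q])=(q/H)^{3/2}$ for $q\le H$, and $d=1$. Since $\mu((0,\kappa])=1-\kappa$, we get $\phi=3(1-\kappa)/(2\kappa)$, which gives $\theta$ and $\delta_c$. With $y=3v/(2\kappa)$,

$$m_\kappa^+(v)=\frac{(1-\kappa)y}{1+y},\qquad m_\kappa^-(v)=\begin{cases}(1-\kappa)y/(1-y),&y\le\kappa,\\ \kappa,&y>\kappa.\end{cases}$$

Integrating these expressions in the definition of $a_\pm$ gives the stated values. ∎

## Appendix G: Proof of Theorem 4

The equations for $u$ and $\ell$ have bounded continuous integrands, and their right sides are nonincreasing in the unknown. Hence $u$ and $\ell$ are continuous and monotone, with $0<\ell(s)<\kappa<u(s)$. Moreover, $u(s)\to\kappa$ as $s\downarrow0$ and $u(s)\to1$ as $s\to\infty$.

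By (5), the empirical distribution of the $h_n/N$ converges weakly to $\mu$. Homogeneity of $g$ and monotonicity then give

$$U(s_NN^{-3/2})/N\to u(s),\qquad L(s_NN^{-3/2})/N\to\ell(s)\qquad\text{whenever }s_N\to s>0.\tag{13}$$

**(a)** Let $\Gamma(s)=f(\ell(s))-f(u(s))$. The equation for $u$ says that $u-\mu((u,\infty))$ equals the integral in (9), with sign $+$, $t=u$ and $\omega=s/f''(u)$. As $s\downarrow0$, this gives $u-\kappa\sim\theta\omega\ln(1/\omega)$. Thus $\Gamma(s)/s\to\infty$.

If $g(\ell)\ge g(\kappa)+2s$, the types $q>\kappa$ alone force $\ell\ge\kappa/2$. So $g(\ell)\le\max\{g(\kappa)+2s,\,g(\kappa/2)\}$. Since $f=(2g)^{1/3}$, we get $\Gamma(s)=O(s^{1/3})$ as $s\to\infty$.

Therefore $s_c$ exists, and $s>c\Gamma(s)$ for all $s>s_c$. The map $c\mapsto s_c$ is nondecreasing, so it is continuous outside a countable set. Let $c$ be a continuity point.

For the outer bounds, take $r$ from Theorem 1(a). As in Step 2 of Appendix F, $N^{3/2}r$ is bounded. By (2) and (13), each positive limit point $s$ satisfies $s\le c\Gamma(s)$, so $s\le s_c$. Hence $\limsup X_{\max}/N\le u(s_c)$ and $\liminf X_{\min}/N\ge\ell(s_c)$.

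For the inner bounds, let $0<c'<c$. Then $s_{c'}<c\Gamma(s_{c'})$, so $r=s_{c'}N^{-3/2}$ eventually satisfies (4). Apply Theorem 2 and let $c'\uparrow c$.

**(b)** For each fixed $s$, (13) and $\delta N\to\infty$ show that $r=sN^{-3/2}$ eventually satisfies (4). Letting $s\to\infty$ gives $X_{\max}\sim N$.

Put $Z(\delta)=(1-\delta)^2/(\delta(2-\delta))$. Lemma 1 gives $1/X_{\min}\le1/Z(\delta)+O(1/N)$. Since $1/Z(\delta)\ge2\delta\gg1/N$, we obtain $X_{\min}\ge(1-o(1))Z(\delta)$.

Conversely, fix $\varepsilon\in(0,1)$ and let $Z=Z((1-\varepsilon)\delta)$. Then $Z=o(N)$ and $f(Z)-f(Z+1)=(1-\varepsilon)\delta f(Z)$. Let $\boldsymbol z$ assign $Z/K$ to each of $K$ clients with $e_n\le g(X^*)$, and zero to the rest.

At $\boldsymbol z$, reducing a contribution saves nothing, since every contributor has $e_n\le g(Z)$. Increasing one saves at most $(1-\varepsilon)\delta f(Z)$. At $\boldsymbol x^*$, no deviation saves anything. Finally, $e_nx_n^*\le g(X^*)$, so for large $N$,

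$$c_n(\boldsymbol z)-c_n(\boldsymbol x^*)\ge f(Z)-f(X^*)-g(X^*)\ge(1-\varepsilon)f(Z).$$

Lemma 3, with normal profile $\boldsymbol x^*$ and penalty profile $\boldsymbol z$, gives

$$X_{\min}\le Z\le\frac{(1+\varepsilon/(1-\delta))^2}{1-\varepsilon}\,Z(\delta).$$

Since $\limsup\delta<1$, letting $\varepsilon\downarrow0$ completes the proof. ∎
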